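# Barrier Bounds for the Minimum Sum-of-Squared Error Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the sum-of-squared error $s$ must rise when a clustering $P$ is turned into a clustering $Q$ one entity at a time. Clusters may become empty, and labels are ignored. We prove that the level $s(P)+4s(Q)$ suffices in every dimension and for every number of clusters. Thus every non-global local minimum can be escaped by climbing at most four times the optimal value. With one additional cluster available, the level $s(P)+s(Q)$ suffices, and no entity moves more than twice. For two clusters, and for data on a line, the level $s(P)+s(Q)$ suffices without an additional cluster and is best possible.

## 1 Introduction.

Peng and Xia [9] treat minimum sum-of-squared error clustering (MSSC) as the minimization of a concave function over the assignment polytope. They show that its local minima are integer, pivot between adjacent vertices, and use concavity cuts to leave a local minimum. Their cuts are built by following each edge of the polytope over a hump of the objective until it comes down again.

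In this paper we ask how high a path through that polytope has to go. A local minimum can be arbitrarily worse than the global one. We show that the barrier around it is nevertheless controlled by the global one.

### 1.1 Problem description.

**Continuous relaxation** Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ be the entities, with $n\ge k$. The feasible points are the nonnegative $n\times k$ matrices $X$ with row sums 1. Columns may be empty. For centers $C=(\mathbf c_1,\dots,\mathbf c_k)$, put
$$F(X,C)=\sum_{i,j}x_{ij}\|\mathbf a_i-\mathbf c_j\|^2,\qquad s(X)=\min_CF(X,C).$$
If column $j$ has mass $p_j$ and centroid $\mathbf c_j$, then
$$F(X,C')=s(X)+\sum_jp_j\|\mathbf c'_j-\mathbf c_j\|^2.\tag{1}$$

**Barrier and depth** A *clustering* is an integer feasible point, and a *move* reassigns one entity. Two clusterings are *joined at level $h$* if a sequence of moves leads from one to the other with $s\le h$ throughout. The *barrier* $\operatorname{bar}(P,Q)$ is the least level at which $P$ is joined to a relabelling of $Q$. The *depth* of a non-optimal clustering $P$ is the least $E$ such that $P$ is joined to a strictly better clustering at level $s(P)+E$. We write OPT for the optimal value.

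### 1.2 Our results.

The concavity of $s$ goes back to Selim and Ismail [11]. Optimality under moves is studied in [9, 12, 6], optimality under pairs of moves in [7], and the complexity of finding a local minimum in [8]. Qian, Zhang and Chen [10] describe the local minima for well separated mixtures. Kanungo et al. [5] show that local minima of K-means can be arbitrarily bad, and obtain a $(9+\varepsilon)$-approximation by swapping centers. A swap relocates many entities at once, so it jumps over the barrier.

Closest to our question, Borgwardt, Happach and Zirkelbach [2] construct gradual transitions between two clusterings. The property they preserve is linear separability. We know of no published bound on the barrier in terms of the two end values.

**Theorem 1** *For all $n,k,d$ and all clusterings $P,Q$,*
$$\operatorname{bar}(P,Q)\le s(P)+4s(Q).$$
*In particular, every non-optimal clustering has depth at most $4\,\mathrm{OPT}$.*

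By Hajek's theorem [3], simulated annealing with uniformly proposed moves and temperature $c/\log(t+2)$, $c>0$, converges in probability to the set of global minima exactly when $c$ is at least the largest depth. So $c\ge4\,\mathrm{OPT}$ always suffices.

**Theorem 2** *Let $P,Q$ be clusterings with $k$ columns.*

1. *If a $(k+1)$th column is available, $P$ is joined to a relabelling of $Q$ at level $s(P)+s(Q)$, with each entity moving at most twice.*
2. *With $k$ columns, the same holds at level $s(P)+s(Q)+\max\{s(P),s(Q)\}$, with each entity moving at most once.*

**Theorem 3** *If $k=2$ or $d=1$, then $\operatorname{bar}(P,Q)\le s(P)+s(Q)$. For every $k\ge2$ there are instances on the line with $\operatorname{bar}(P,Q)\ge(1-o(1))(s(P)+s(Q))$, and with a local minimum of depth at least $(1-o(1))\,\mathrm{OPT}$.*

So the worst ratio of depth to OPT is exactly 1 when $k=2$, and when $d=1$ and $k\geq 2$. In general we place it between 1 and 4, and we do not determine it.

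In §2 we study the level sets of the relaxation. The paths are constructed in §3, and the lower bound is given in §4.

Bold letters denote vectors, and $s(U)$ is the error of a set $U$ of entities taken as one cluster. We often use the merging formula [13]: uniting two groups of masses $w,w'$ whose centroids are at distance $D$ increases the error by
$$\frac{ww'}{w+w'}D^2=\frac{wA^2}{1-w/p}.\tag{2}$$
Here $p=w+w'$, and $A$ is the distance from the centroid of the first group to that of the union.

## 2 Characteristics of the level sets of the relaxation.

Let $L_h$ be the set of feasible $X$ with $s(X)\le h$. We first show that fractional paths can be replaced by moves.

**Proposition 1**

1. *If $F(X,C)\le h$ and $F(Y,C)\le h$, then the segment $[X,Y]$ lies in $L_h$. If $X,Y$ are clusterings, they are joined at level $h$ by moving once each entity on which they differ.*
2. *Two clusterings in the same connected component of $L_h$ are joined at level $h$.*

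**Proof:** The function $F(\cdot,C)$ is linear and dominates $s$. For clusterings, make first the moves that decrease $F(\cdot,C)$ and then the others. This proves 1.

Call two clusterings in $L_h$ equivalent if they are joined at level $h$. For a class $\mathcal Z$, let $E_{\mathcal Z}$ be the set of $X$ such that $F(X,C)\le h$ and $F(Z,C)\le h$ for some $Z\in\mathcal Z$ and some centers $C$ in the convex hull of the entities. These finitely many sets are compact. They cover $L_h$, because a linear function attains its minimum at a vertex.

It remains to show that they are disjoint. Suppose $(C,Z)$ and $(C',Z')$ both serve $X$. By convexity, $F(X,C_t)\le h$ on the segment $C_t$ from $C$ to $C'$. So for each $t$ some clustering $Z_t$ has $F(Z_t,C_t)\le h$, and by 1 its class is unique. This partitions $[0,1]$ into finitely many closed sets, so only one of them is nonempty. Hence $Z$ and $Z'$ are equivalent. ■

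Fix $P$ and $Q$, and put $h=s(P)+4s(Q)$. We may assume that $Q$ has $k$ nonempty clusters. Indeed, splitting a cluster does not increase $s(Q)$, and Proposition 1 undoes the split at level $s(Q)$. Let $Q_m$ have size $n_m$ and centroid $\mathbf q_m$.

A *piece* of $X$ is a pair $e=(j,m)$ with $w_e=\sum_{i\in Q_m}x_{ij}>0$. Let $\mathbf z_e$ be its centroid, and let $p_e$ and $\mathbf c_e$ be the mass and centroid of its column. Put
$$A_e=\|\mathbf z_e-\mathbf c_e\|,\qquad u_e=\frac{w_e}{n_m},\qquad v_e=\frac{w_e}{p_e},$$
$$B_m=\sum_{e\text{ in }Q_m}w_e\|\mathbf z_e-\mathbf q_m\|^2,\qquad S(X)=\sum_mB_m.$$
The total error within the pieces is $s(Q)-S(X)\ge0$, so
$$s(X)=s(Q)-S(X)+\sum_ew_eA_e^2.\tag{3}$$

The function $\Phi=s+4S$ is continuous, and $\Phi(P)\le h$. Let $\Gamma$ be the component of $L_h$ containing $P$. Among the minimizers of $\Phi$ on the compact set $\Gamma$, choose $X^*$ with the fewest pieces. Until the end of §3.1, pieces refer to $X^*$. Set
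$$H=h-s(X^*)\ge4S(X^*).$$

Let $e$ be a piece of a cluster $Q_m$ that has at least two pieces. Denote by $X^e$ the result of putting all of $Q_m$ in the column of $e$. It has fewer pieces, and $S(X^e)=S(X^*)-B_m$. Therefore
$$X^e\in\Gamma\quad\Longrightarrow\quad s(X^e)>s(X^*)+4B_m.\tag{4}$$

In Lemmas 1–5 we fix such a cluster $Q_m$. The indices $e,f$ range over its pieces, and $D_{ef}=\|\mathbf z_e-\mathbf z_f\|$.

**Lemma 1** *We have $B_m>0$, $A_e>0$, and*
$$A_e^2\le A_f^2+2A_fD_{ef}-3D_{ef}^2.\tag{5}$$
*Consequently,*
$$A_e\le\tfrac2{\sqrt3}A_f,\qquad A_e+D_{ef}\le\tfrac53A_f,\qquad D_{ef}\le\tfrac23A_f.\tag{6}$$

**Proof:** Transfer a fraction $t$ of piece $e$ to the column of $f$. Apply the gradient formula $\partial s/\partial x_{ij}=\|\mathbf a_i-\mathbf c_j\|^2$ of [9] both to $s$ and to the error within the pieces. The derivative of $\Phi$ at $t=0$ is
$$w_e\left(\|\mathbf z_e-\mathbf c_f\|^2-A_e^2-4D_{ef}^2\right).$$
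If it were negative, then $s\le\Phi<\Phi(X^*)\le h$ for all small $t>0$, contrary to the choice of $X^*$. The triangle inequality now gives (5).

Rewrite (5) as $A_e^2+3(D_{ef}-A_f/3)^2\le\frac43A_f^2$. This gives the first inequality of (6), and Cauchy–Schwarz gives the second. For the third, use (5) with the pair ordered so that $A_f\le A_e$.

If $B_m=0$, all $D_{ef}$ vanish and all $A_e$ are equal by (5). Then $F(X^e,C)=s(X^*)$ for the centroids $C$ of $X^*$, contradicting (4). Finally, $A_f=0$ would force $B_m=0$ by (6). ■

Let $\mathbb E$ denote the average over the pieces with weights $u_e$. Define
$$\sigma^2=\frac{B_m}{n_m},\qquad A_*=\min_eA_e,\qquad\Delta=\frac{2\sigma^2}{3A_*},$$
$$\xi_e=\|\mathbf z_e-\mathbf q_m\|+\Delta+A_e-\mathbb EA.$$
The number $\xi_e$ measures how far the centers must travel before $\mathbf c_e$ can take over $Q_m$. By (6), all $\mathbf z_e$ lie in a ball of radius $\frac23A_*$, so $\sigma\le\frac23A_*$.

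**Lemma 2** $\ \mathbb E\xi^2+(\mathbb E\xi)^2<4\sigma^2$.

**Proof:** Suppose $\gamma=A_e-A_f\ge0$, and write $D=D_{ef}$. Inequality (5) says that
$$(D-\gamma)(D+A_e+A_f)\ge4D^2.$$
By (6), the second factor is at most $\frac83A_f<\frac{16}5A_*$. Hence $D^2-\gamma^2\ge D(D-\gamma)\ge5D^3/(4A_*)$.

Average this over independent $e,f$. The mean of $D^2$ is $2\sigma^2$ and that of $\gamma^2$ is $2\operatorname{Var}A$. Jensen's inequality gives
$$\sigma^2-\operatorname{Var}A\ge\frac{5\sqrt2}{4}\,\frac{\sigma^3}{A_*}.$$

Put $b_e=\|\mathbf z_e-\mathbf q_m\|+\Delta$ and $g_e=A_e-\mathbb EA$. Then
$$\mathbb Eb^2\le(\sigma+\Delta)^2\le\sigma^2+\frac{44}{27}\,\frac{\sigma^3}{A_*}.$$
Since $44/27<5\sqrt2/4$, we get $\mathbb Eb^2+\mathbb Eg^2<2\sigma^2$. The function $b-g$ has the same mean as $\xi=b+g$. Therefore
$$\mathbb E\xi^2+(\mathbb E\xi)^2\le\mathbb E(b+g)^2+\mathbb E(b-g)^2<4\sigma^2.\qquad■$$

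**Lemma 3** *Let $x\ge0$ and $y_f\ge0$ satisfy*
$$(1-u_e)x+\sum_{f\ne e}u_fy_f\ge\xi_e.\tag{7}$$
*Then on the segment $[X^*,X^e]$ we have $s\le s(X^*)+p_ex^2+\sum_{f\ne e}p_fy_f^2$.*

**Proof:** Write $u=u_e$. Let $\mathbf z'$ and $\tau^2$ be the mean and variance of the points $\mathbf z_f$, $f\ne e$, under the weights $u_f/(1-u)$. Then $\tau\le\frac23A_*$, and
$$\|\mathbf z'-\mathbf z_e\|=\frac{\|\mathbf z_e-\mathbf q_m\|}{1-u},\qquad\sigma^2=(1-u)\tau^2+u(1-u)\|\mathbf z'-\mathbf z_e\|^2.\tag{8}$$

Move $\mathbf c_e$ toward $\mathbf z'$ by $x$, stopping if it arrives. Move each $\mathbf c_f$, $f\neq e$, directly away from $\mathbf z_f$ by $y_f$. These centers belong to different columns. By (1), the new centers $C'$ give $F(X^*,C')$ at most the stated bound. By Proposition 1 it suffices to show that $F(X^e,C')\le F(X^*,C')$.

Put
$$r=\sum_{f\ne e}\frac{u_f(A_f+y_f)}{1-u}\ge A_*,\qquad t=\frac{2\tau^2}{3A_*}\le\frac{A_*}2.$$
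Since $(1-u)t\le\Delta$, condition (7) implies $A_e+\|\mathbf z'-\mathbf z_e\|-x\le r-t$. Thus $\|\mathbf z'-\mathbf c'_e\|\le r-t$. Also $r^2-(r-t)^2\ge\frac32A_*t=\tau^2$. Hence
$$\frac{F(X^e,C')-F(X^*,C')}{n_m}=\sum_{f\ne e}u_f\left(\|\mathbf z_f-\mathbf c'_e\|^2-(A_f+y_f)^2\right)\le(1-u)\left((r-t)^2+\tau^2-r^2\right)\le0.\qquad■$$

The sum $\nu=\sum_ev_e$ is the fractional number of columns that $Q_m$ occupies. Call a piece $o$ *major* if $u_o>\frac12$.

**Lemma 4** *All $\xi_e$ are positive. If there is no major piece, then $\nu<1$. If $o$ is major, then $\nu<1+u_ov_o$.*

**Proof:** Since $p_f=n_mu_f/v_f$, the minimum of $p_ex^2+\sum p_fy_f^2$ subject to (7) is $n_m\max\{\xi_e,0\}^2/\Lambda_e$, where
$$\Lambda_e=\frac{(1-u_e)^2v_e}{u_e}+\sum_{f\ne e}u_fv_f=\mathbb Ev+\frac{(1-2u_e)v_e}{u_e}.$$
If this minimum were at most $4B_m\le H$, Lemma 3 would contradict (4). So $\xi_e>2\sigma\sqrt{\Lambda_e}$.

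We have $\mathbb E\Lambda=\nu-\mathbb Ev$, so Lemma 2 yields
$$\nu-\mathbb Ev+\min_e\Lambda_e<1.$$
Now $\Lambda_e\ge\mathbb Ev$ when $u_e\le\frac12$, and $\Lambda_o\ge\mathbb Ev-u_ov_o$ for a major piece. ■

**Lemma 5** *If $o$ is major, $e\ne o$ and $v_e>2u_e(1-v_o)$, then $s(X^e)\le s(X^*)+4B_m$. Hence $X^e\notin\Gamma$.*

**Proof:** Keep the notation of Lemma 3, so $u<\frac12$. All $v_f<1$, since $A_f>0$. Put $\eta=(1-u)v_e/u>2(1-u)(1-v_o)$. By (2),
$$\frac{s(X^e)-s(X^*)}{n_m}=\frac{(1-u)\|\mathbf z'-\mathbf c_e\|^2}{1+\eta}+(1-u)\tau^2-\sum_{f\ne e}\frac{u_fA_f^2}{1-v_f}.$$
Define, with sums over $f\ne e$,
$$T=\sum u_f(A_e+D_{ef})^2,\quad N=\sum u_fA_f^2,\quad M=\sum u_fD_{ef}^2,\quad G=N+4uM.$$
Then $(1-u)\|\mathbf z'-\mathbf c_e\|^2\le T$. Also $M=(1-u)(\tau^2+\|\mathbf z'-\mathbf z_e\|^2)$, so (8) gives $4\sigma^2-(1-u)\tau^2\ge4uM$. It therefore suffices to prove
$$T\le(1+\eta)\left(G+\frac{u_ov_oA_o^2}{1-v_o}\right).\tag{9}$$

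By (6) and $u_o>\frac12$, we have $M\le\frac49N$ and $N\le\frac13(7-8u)u_oA_o^2$. Hence
$$G\le\tfrac1{27}(7-8u)(9+16u)\,u_oA_o^2\le\tfrac52u_oA_o^2.$$
By Cauchy–Schwarz, the right side of (9) is then at least
$$\bigl(1+2(1-u)(1-v_o)\bigr)\left(\frac35+\frac2{5(1-v_o)}\right)G\ge\psi(u)G,$$
where $\psi(u)=\frac15(\sqrt3+2\sqrt{1-u})^2$.

For the left side, the second inequality of (6) gives $T\le\frac{25}9N$. The first, with Cauchy–Schwarz, gives $T\le\frac{11}6(N+2M)$. Since $G=(1-2u)N+2u(N+2M)$, the inequality between harmonic and arithmetic means yields
$$T\le\left((1-2u)\tfrac{25}9+2u\cdot\tfrac{11}6\right)G.$$
The function $\psi$ is concave, with $\psi(0)=(7+4\sqrt3)/5>\frac{25}9$ and $\psi(\frac12)=(5+2\sqrt6)/5>\frac{11}6$. This proves (9). The last assertion follows from (4). ■

**Proposition 2** *Put $\xi_e=0$ when $e$ is the only piece of its cluster $Q_m$. For every $m$ there are numbers $0\le\lambda_e\le v_e$, indexed by the pieces of $Q_m$, such that $\sum_e\lambda_e\le1$ and*
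$$\sum_e\left(\lambda_ep_e\xi_e^2+(v_e-\lambda_e)H\right)\le4B_m.\tag{10}$$
*The inequality is strict if $Q_m$ has at least two pieces.*

**Proof:** If $\nu\le1$, take $\lambda_e=v_e$. The left side is $n_m\mathbb E\xi^2$. It is zero for a single piece, and otherwise less than $4B_m$ by Lemma 2.

If $\nu>1$, there is a major piece $o$. Call $e$ *blocked* if it satisfies the hypothesis of Lemma 5. For such $e$, apply Lemma 3 with $x=\xi_e$, $y_o=u_e\xi_e/u_o$ and all other $y_f=0$. As $X^e\notin\Gamma$,
$$H<p_e\xi_e^2+\frac{n_m(u_e\xi_e)^2}{u_ov_o}\le p_e\xi_e^2+\frac{n_m(\mathbb E\xi)^2}{u_ov_o}.$$

Over the pieces that are not blocked, the sum of $v_e$ is at most $v_o+2(1-u_o)(1-v_o)\le1$. So we can obtain $\lambda$ from $v$ by removing a total of $\nu-1$ from blocked pieces. Since $\nu-1<u_ov_o$, the left side of (10) is at most $n_m(\mathbb E\xi^2+(\mathbb E\xi)^2)<4B_m$. ■

## 3 Paths between clusterings.

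### 3.1 The general bound.

**Proof of Theorem 1:** Let $k'$ be the number of nonempty columns of $X^*$. Regard the pieces as the edges of a bipartite graph between these columns and the clusters of $Q$. The $v_e$ sum to 1 at each column. So the weights $\lambda_e$ sum to at most 1 at every vertex. Their total is $k'-\theta$, where $\theta=\sum_e(v_e-\lambda_e)$.

Summing (10) and using $4S(X^*)\le H$, we get
$$\sum_e\lambda_ep_e\xi_e^2\le(1-\theta)H.$$
If $\theta>0$, the inequality is strict. Hence $\theta<1$.

By the integrality of the bipartite matching polytope, there is a random matching containing each $e$ with probability $\lambda_e$. Its expected size is $k'-\theta$, so it covers all $k'$ columns with probability at least $1-\theta$. Hence some matching $\mathcal M$ covers them all and satisfies
$$\sum_{e\in\mathcal M}p_e\xi_e^2\le H.$$

For $e=(j,m)\in\mathcal M$, move $\mathbf c_j$ toward $\mathbf q_m$ by $\xi_e$, stopping if it arrives. By the definition of $\xi_e$, its distance to $\mathbf q_m$ is then at most the average $\mathbb EA$ over the pieces of $Q_m$. Place the centers of the empty columns at the unmatched $\mathbf q_m$. Call the new centers $C'$, and let $Q'$ be the corresponding relabelling of $Q$.

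By (1), $F(X^*,C')\le s(X^*)+H=h$. By (1), Jensen's inequality and (3),
$$F(Q',C')\le s(Q)+\sum_ew_eA_e^2=s(X^*)+S(X^*)\le h.$$
Thus $Q'\in\Gamma$, and Proposition 1 completes the proof. For the statement about depth, take $Q$ optimal. ■

### 3.2 Short paths.

Write $P\setminus U$ for the partition left after deleting the entities of $U$. The next lemma chooses a random entity and cuts out a cluster around it, a device used in correlation clustering [1].

**Lemma 6** *Let $P,Q$ be partitions of the same entities. Choose an entity uniformly at random, and let $U$ be the union of its $P$-cluster and its $Q$-cluster. Then*
$$\mathbb E\bigl[s(U)+s(P\setminus U)+s(Q\setminus U)\bigr]\le s(P)+s(Q).$$

**Proof:** Consider a nonempty piece $e=P_j\cap Q_m$ of size $w$ and centroid $\mathbf z_e$. Let $P_j,Q_m$ have sizes $p,q$ and centroids $\mathbf c_j,\mathbf q_m$. Put
$$p'=p-w,\qquad q'=q-w,\qquad\boldsymbol\alpha=\mathbf z_e-\mathbf c_j,\qquad\boldsymbol\beta=\mathbf z_e-\mathbf q_m.$$
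By (2), deleting $e$ lowers $s(P_j)$ by at least $R_e=wp\|\boldsymbol\alpha\|^2/p'$. It lowers $s(Q_m)$ by at least $R'_e=wq\|\boldsymbol\beta\|^2/q'$. A fraction with zero denominator is read as zero.

For $U=P_j\cup Q_m$ we have $s(U)=s(P_j)+s(Q_m)-s(e)+M_e$, where
$$M_e=\min_{\mathbf z}\left(p\|\mathbf z-\mathbf c_j\|^2+q\|\mathbf z-\mathbf q_m\|^2-w\|\mathbf z-\mathbf z_e\|^2\right)=\frac{pq'\|\boldsymbol\alpha\|^2+qp'\|\boldsymbol\beta\|^2-2pq\,\boldsymbol\alpha^T\boldsymbol\beta}{p+q-w}.$$
Consequently,
$$s(U)+s(P\setminus U)+s(Q\setminus U)-s(P)-s(Q)\le M_e-\sum_{f\subset Q_m,\,f\ne e}R_f-\sum_{f\subset P_j,\,f\ne e}R'_f.$$

Multiply by $w$ and sum over $e$. The right side becomes $\sum_e(wM_e-q'R_e-p'R'_e)$. A term with $p'q'=0$ vanishes. Every other term equals
$$-\frac{wpq\,\|q'\boldsymbol\alpha+p'\boldsymbol\beta\|^2}{p'q'(p+q-w)}\le0.\qquad■$$

**Proof of Theorem 2:** We use induction on $k$, for any number of entities. The cases $k=1$ and $n=0$ are trivial. By Lemma 6, choose $U=P_j\cup Q_m$ with
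$$s(U)+s(P\setminus U)+s(Q\setminus U)\le s(P)+s(Q).\tag{11}$$
Let $P^+=\{U\}\cup(P\setminus U)$ and $Q^+=\{U\}\cup(Q\setminus U)$.

The partitions $P\setminus U$ and $Q\setminus U$ have at most $k-1$ clusters, and their errors are at most $s(P)$ and $s(Q)$. By induction and (11), $P^+$ is joined to a relabelling of $Q^+$ at the required level, with no entity of $U$ moving. It remains to join $P$ to $P^+$ by moving only $Q_m\setminus P_j$. The symmetric argument joins $Q$ to $Q^+$ by moving only $P_j\setminus Q_m$.

1) Let $Y$ arise from $P$ by moving $Q_m\setminus P_j$ to an empty column. Use the centroids of $P$ as centers, with $\mathbf q_m$ for the new column. Both $P$ and $Y$ then have $F\le s(P)+s(Q_m)$. Next use the centroids of $P^+$, with the centroid of $U$ also serving the new column. Both $Y$ and $P^+$ then have $F=s(P^+)\le s(P)+s(Q)$. Apply Proposition 1 twice.

2) Use the centroids of $P$, with $\mathbf c_j$ replaced by the centroid of $U$. Both $P$ and $P^+$ have $F\le s(U)+s(P)\le2s(P)+s(Q)$. Apply Proposition 1 once. ■

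Given $P$ and $Q$, these paths can be computed in polynomial time. When the two clusterings differ substantially, an empty column can be created cheaply. Their $\chi^2$ distance (see [4]) is
$$\delta=k-\sum_{j,m}\frac{|P_j\cap Q_m|^2}{|P_j||Q_m|}.$$

**Corollary 1** *If $P,Q$ have $k$ nonempty clusters and $\delta>0$, then $\operatorname{bar}(P,Q)\le(1+4/\delta)(s(P)+s(Q))$.*

**Proof:** Give each unordered pair $e,f$ of distinct pieces of $P$ inside the same $Q_m$ the weight $\omega_{ef}=w_ew_f/n_m$. Then
$$\sum\omega_{ef}\left(\frac1{p_e}+\frac1{p_f}\right)=\delta,$$
$$\sum\omega_{ef}\|\mathbf c_e-\mathbf c_f\|^2\le\sum_{e=(j,m)}w_e\|\mathbf c_j-\mathbf q_m\|^2\le2(s(P)+s(Q)).$$
By (2), merging some two clusters of $P$ raises the error by at most $2(s(P)+s(Q))/\delta$. By Proposition 1, $P$ is joined to the merged clustering at the level of the latter. Do the same for $Q$, and apply part 1 of Theorem 2 with $k-1$ in place of $k$. ■

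### 3.3 Two clusters, or one attribute.

**Proof of the upper bound in Theorem 3:**

1) Let $k=2$. Center the entities, divide all errors by $n$, and let $T$ be the error of a single cluster. Since $s\le T$ everywhere, we may assume that $P$ and $Q$ are different partitions without empty clusters.

Let $p,q$ be the fractions of entities in $P_1,Q_1$. Label $Q$ so that the correlation $\rho$ of the indicators of $P_1$ and $Q_1$ lies in $[0,1)$. Put
$$\sigma_P^2=p(1-p),\quad\sigma_Q^2=q(1-q),\quad\mathbf u=\frac{\sum_{i\in P_1}\mathbf a_i}{n\sigma_P},\quad\mathbf v=\frac{\sum_{i\in Q_1}\mathbf a_i}{n\sigma_Q}.$$
Then $s((1-t)P+tQ)=T-\|\lambda\mathbf u+\mu\mathbf v\|^2$. Here $\lambda=(1-t)\sigma_P/\sigma_t$, $\mu=t\sigma_Q/\sigma_t$, and
$$\sigma_t^2=(1-t)^2\sigma_P^2+t^2\sigma_Q^2+t(1-t)(r+r'),\qquad r=p(1-q),\quad r'=q(1-p).$$
We must show that $\|\lambda\mathbf u+\mu\mathbf v\|^2\ge\|\mathbf u\|^2+\|\mathbf v\|^2-T$.

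Project each coordinate of the data on the span of the two centered indicators. Bessel's inequality gives
$$\|\mathbf u\|^2+\|\mathbf v\|^2-T\le R:=\frac{2\rho\,\mathbf u^T\mathbf v-\rho^2\|\mathbf u\|^2-\rho^2\|\mathbf v\|^2}{1-\rho^2}.$$
We may assume $R>0$, so $\rho>0$. Since $\rho\sigma_P\sigma_Q\le\min\{r,r'\}$ and $\sigma_P^2\sigma_Q^2=rr'$, we have $2\sigma_P\sigma_Q/\rho\ge r+r'$. Hence $K=\lambda^2+\mu^2+2\lambda\mu/\rho\ge1$. Finally,
$$\|\lambda\mathbf u+\mu\mathbf v\|^2=KR+\frac{\|(\lambda+\rho\mu)\mathbf u-(\mu+\rho\lambda)\mathbf v\|^2}{1-\rho^2}\ge R.$$
So the segment $[P,Q]$ lies in $L_{s(P)+s(Q)}$, and Proposition 1 applies.

2) Let $d=1$, and let $C,C'$ be optimal centers for $P,Q$. Keep these centers and reassign each entity to its nearest one, breaking ties by index. By Proposition 1, it suffices to join the two resulting clusterings, which we again call $P$ and $Q$.

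Their clusters are intervals. Reading the pieces from left to right, each one involves a cluster not seen before. So the bipartite graph of pieces is a forest.

Suppose $r$ clusters of each side are still unprocessed. They span at most $2r-1$ edges, so some unprocessed $P_j$ meets at most one unprocessed $Q_m$. If it meets none, choose any unprocessed $Q_m$. Put center $j$ at the center of $Q_m$, move all of $Q_m$ to column $j$, and mark both as processed.

The entities remaining in column $j$ before this step all belong to $Q_m$. Thus, with the new centers, each entity is served by its center in $C$ or its center in $C'$, both before and after the reassignment. So $F\le s(P)+s(Q)$ at both ends, and Proposition 1 applies. After $k$ steps we reach a relabelling of $Q$. ■

## 4 An Extremal Example

We now prove the lower bounds in Theorem 3. Fix $M>0$ and take $k=2$. Place $N$ entities at each of $\pm(2N)^{-1/2}$, and one at $\sqrt M$. Let $P$ separate the negative entities from the rest, and let $Q$ isolate the last entity. As $N\to\infty$,
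$$s(P)\to M,\qquad s(Q)=1,$$
and the error $T$ of a single cluster tends to $M+1$.

The smaller cluster has size $N$ in $P$ and size 1 in $Q$. This size changes by at most one per move. So every path passes through a clustering whose smaller cluster $U$ has size $r=\lfloor\sqrt N\rfloor$. With $\bar a$ the overall mean, the error of that clustering is
$$T-\frac n{r(n-r)}\Bigl(\sum_{i\in U}(a_i-\bar a)\Bigr)^2=M+1-O(N^{-1/2}),$$
because the inner sum is bounded. Thus $\operatorname{bar}(P,Q)\ge s(P)+s(Q)-o(1)$, for every limiting ratio $M$ of the two errors.

For the depth, take $M=2$. Let $h_N$ be the least error of a clustering whose smaller cluster has size $r$. Let $P'$ be a best clustering reachable from $P$ with errors below $h_N$. Both of its clusters have more than $r$ entities, so $s(P')\ge2-o(1)>1\ge\mathrm{OPT}$. Hence $P'$ is a non-global local minimum, and its depth is at least $h_N-s(P)=1-o(1)$.

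For $k>2$, add $k-2$ entities so far from each other and from the rest that they are singletons in every clustering of error at most $T$. The same argument applies. ■

## 5 Conclusion

We have shown that the barrier around a local minimum of MSSC is at most four times the optimal value, whatever the quality of that minimum and whatever $n$, $k$ and $d$. The proof works in the concave relaxation and transfers the result to moves. The level $s(P)+s(Q)$ suffices with one additional cluster. Without one, it is the exact worst-case bound for two clusters and for data on a line. Whether $\operatorname{bar}(P,Q)\le s(P)+s(Q)$ holds for all $k$ and $d$ is left open.
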